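# The Trade-off between Prediction and Communication in Networked Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what an agent needs to know in networked online convex optimization, where agents jointly minimize node costs, temporal interaction costs and spatial interaction costs. We allow an arbitrary *information profile*, which specifies for each time offset how many hops away an agent can see. For every profile, the optimal competitive ratio is $1+e^{-2R\pm O(\log(2+R))}$, where $R$ is the distance to the nearest unseen cost in an explicit norm on time and space. The upper bound holds on every graph of degree at most $\Delta$, with no growth condition, and extends to inexact predictions. For even $\Delta$ the lower bound already holds on grids. If agents predict $k$ steps ahead and relay information $r$ hops per step, the optimal ratio is $1+\Theta(e^{-2ak})$ uniformly in $k$ and $r$, where $a$ solves an explicit scalar equation. Apart from a start-up cost, predictions can therefore replace all communication beyond nearest neighbors.

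## 1 Introduction

Generators in a power grid, vehicles in a formation and prices in a product catalog are coupled both to their neighbors and to their own past. Decisions in such systems are made locally, from forecasts and from whatever the network has delivered so far. A designer must decide how far ahead to forecast, and how far and how quickly to send the forecasts.

Lin, Gan, Qu, Kanoria and Wierman (2022) gave a competitive analysis of this problem. Their agents see $k$ steps ahead within $r$ hops. For large enough $k$ and $r$, their Localized Predictive Control (LPC) has competitive ratio $1+\tilde O(\rho_T^k)+\tilde O(\rho_S^r)$, provided neighborhoods grow slowly enough. They compare LPC with the best algorithm up to factors of $4$ in $k$ and $32$ in $r$, and conclude that neither resource can make up for the other.

Three matters are left open by that analysis.

*First,* available information rarely has the shape of a $k\times r$ box. Distant data arrive late, and long-range forecasts may be shared less widely than short-range ones. Two separate decay rates do not give the value of a cost that is both far ahead and far away.

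*Second,* information travels. A forecast made ten steps early has ten steps in which to cross the network, so the two resources interact.

*Third,* real networks may grow exponentially, and real forecasts contain errors.

These lead to one question: *for an arbitrary pattern of available information, what is the best competitive ratio that a decentralized algorithm can guarantee?*

**Contributions.** Let node costs be $\mu$-strongly convex, let the interaction costs be $\ell_T$- and $\ell_S$-smooth, and let degrees be at most an even number $\Delta$. Define

$$
D(\tau,d)=\max\Big\{a\tau+bd:\ \ell_T(\cosh a-1)+\tfrac{\Delta\ell_S}{2}(\cosh b-1)\le\mu\Big\}. \tag{1}
$$

Let $R$ be the least value of $D(\tau,d)$ over the time offsets $\tau$ and distances $d$ that an agent cannot see. Our main result (Theorems 3.4 and 3.7) is that the optimal competitive ratio satisfies

$$
\frac{e^{-2R}}{1+R}\ \lesssim\ CR^*-1\ \lesssim\ (1+R)\,e^{-2R}.
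$$

Thus, to be $(1+\varepsilon)$-competitive, it is necessary and sufficient to see the $D$-ball of radius $(\frac12+o(1))\ln\frac1\varepsilon$. The same norm governs inexact predictions: an error at offset $z$ is discounted by $e^{-D(z)}$ (Theorem 3.5).

For agents that relay predictions, we obtain bounds that match up to constants for all $k,r\ge1$:

$$
CR^*=1+\Theta(e^{-2ak}),\qquad\text{where}\quad \ell_T(\cosh a-1)+\tfrac{\Delta\ell_S}{2}\big(\cosh\tfrac ar-1\big)=\mu,\quad a>0. \tag{2}
$$

With $r=1$, the network has the exponent of a centralized controller whose temporal smoothness is $\ell_T+\Delta\ell_S/2$. Formula (2) is also the optimal long-run ratio in the original model of Lin et al. (Corollary 3.9). The need for a large radius in that model is a start-up effect.

A new algorithm is required, because the ratio of LPC can *grow* exponentially in $r$ on cubic graphs (Proposition 3.10). Ours is a proximal splitting method whose iterations are indexed by a pair of integers. Its step sizes are ratios of values of a lattice Green's function. A Bessel identity then yields a weighted error that never increases.

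**Related Work.** Three lines of work are closest to ours.

*Online optimization with predictions.* Li, Qu and Li (2021) pipeline offline iterations through the prediction window of a single agent, and Li and Li (2020) analyze inexact predictions for such methods. We use their pipelining idea. In networks, Bhuyan, Mukherjee and Wierman (2024) approach the centralized ratio without predictions, for quadratic interactions and a number of communication rounds that grows with the horizon.

*Locality in networked control.* Truncated controllers are analyzed by Shin et al. (2022) and Xu, Kar and Qu (2023). Zhou and Matias (2026) bound the radius and memory needed for distributed LQR under polynomial growth. Finite communication speed appears in Bamieh and Voulgaris (2005), and Moeller and Krishnamachari (2026) study freshness against locality of information. We know of no earlier matching competitive bounds for general information profiles or for relaying.

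*Splitting and exponential decay.* With constant parameters, our elementary steps are those of Peaceman–Rachford splitting (Lions and Mercier, 1979), whose contraction factor is given by Giselsson and Boyd (2017). Reading the variables as waves that carry energy follows Fettweis (1986). The norm $D$ is a lattice analogue of the metric of Agmon (1982), and its role for random walks is due to Ney and Spitzer (1966). What is new is a local algorithm that attains this norm in all directions at once, for nonlinear costs on arbitrary graphs.

**Notation.** We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm and $d_{\mathcal G}$ for graph distance. The index $\nu\in\{T,S\}$ distinguishes temporal from spatial quantities. Put

$$L_T=2\ell_T/\mu,\qquad L_S=\Delta\ell_S/\mu,\qquad L=L_T+L_S.$$

In our bounds, $\lesssim$, $\asymp$, $O$ and $\Theta$ hide positive constants that depend only on $L_T$ and $L_S$.

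## 2 Problem Setting

Agents are the vertices of a finite graph $\mathcal G=(\mathcal V,\mathcal E)$ of maximum degree at most $\Delta$. Starting from a given $x_0$, agent $v$ chooses $x_t^v\in\mathbb R^n$ at times $t=1,\dots,H$. The total cost is

$$
F(x)=\sum_{t,v}f_t^v(x_t^v)+\sum_{t,v}c_t^v(x_t^v,x_{t-1}^v)+\sum_t\sum_{(u,v)\in\mathcal E}s_t^{(u,v)}(x_t^u,x_t^v).
$$

**Assumption 2.1.** *For constants $\mu,\ell_T,\ell_S>0$:*

- *each $f_t^v:\mathbb R^n\to[0,\infty]$ is proper, closed and $\mu$-strongly convex;*
- *each $c_t^v:\mathbb R^{2n}\to[0,\infty)$ is convex with $\ell_T$-Lipschitz gradient;*
- *each $s_t^e:\mathbb R^{2n}\to[0,\infty)$ is convex with $\ell_S$-Lipschitz gradient.*

Feasible sets are encoded by infinite node costs. This is weaker than Assumption 2.1 of Lin et al. (2022), since node costs need not be smooth.

A *site* is a pair $p=(t,v)$, and $\mathcal P$ is the set of sites. We absorb $c_1^v(\cdot,x_0^v)$ into $f_1^v$, so that each interaction cost joins two sites. Dividing all costs by $\mu$, **we assume $\mu=1$ from now on.** Let $x^*$ minimize $F$, and put $OPT=F(x^*)$. An algorithm is $\rho$-competitive if its expected cost is at most $\rho\cdot OPT$ for every graph, horizon, dimension and choice of costs as above.

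### 2.1 Information Availability Model

**Definition 2.2.** *An information profile is a function $\varrho:\mathbb Z\to\{-1,0,1,\dots,\infty\}$, not identically $\infty$, with $\varrho(0)\ge0$. The site $(t+\tau,u)$ is visible from $(t,v)$ if $d_{\mathcal G}(u,v)\le\varrho(\tau)$. A $\varrho$-algorithm chooses $x_t^v$ using only the node costs of visible sites and the interaction costs between visible sites. The infimum of the competitive ratios of $\varrho$-algorithms is $CR^*(\varrho)$.*

The graph, the horizon and the constants are public. Shared randomness is allowed, although our algorithms are deterministic.

The function $D$ in (1) is the support function of the set

$$\mathcal A=\Big\{(a_T,a_S):\ \sum_\nu\tfrac{L_\nu}2(\cosh a_\nu-1)\le1\Big\}.$$

It is a norm on $\mathbb R^2$, nondecreasing in the absolute value of each coordinate. On the axes, $D(\tau,0)=\bar a_T|\tau|$ and $D(0,d)=\bar a_S|d|$, where $\cosh\bar a_\nu=1+2/L_\nu$.

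**Definition 2.3.** *The depth of a profile is $R(\varrho)=\min\{D(\tau,d):\tau\in\mathbb Z,\ d\in\mathbb N,\ d>\varrho(\tau)\}$.*

Here are three examples.

- **Box.** Let $\varrho(\tau)=r$ for $\tau<k$, and $-1$ otherwise. The depth is $\min\{\bar a_Tk,\ \bar a_S(r+1)\}$.
- **Delay.** Suppose $k$-step predictions from distance $d$ arrive $\delta(d)$ steps late, with $\delta$ nondecreasing and $\delta(0)=0$. The depth is $\min_dD(\max\{k-\delta(d),0\},d)$.
- **Relay.** Suppose the costs of time $t$ reach their own agents at time $t-k+1$, and each time step has $r$ rounds of communication between neighbors. The profile is $\varrho_{k,r}(\tau)=r(k-\tau)$ for $\tau<k$, and $-1$ otherwise.

The relay profile lets communication begin $k-1$ steps before the first action. Corollary 3.9 treats a start without this lead-in.

## 3 Algorithm and Main Results

Section 3.1 describes the algorithm and Section 3.2 its perturbation bound. Section 3.3 derives the competitive bounds, and Section 3.4 shows that they are tight. All proofs are in the appendices.

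### 3.1 Predictive Wave Relaxation (PWR)

Give each site $\Delta_T=2$ temporal *ports* and $\Delta_S=\Delta$ spatial ports. Each interaction cost occupies its own port of the matching type at each of its two sites. Some ports may be unused.

Let $U_\nu x$ place the vector $x_p/\sqrt{\Delta_\nu}$ on every $\nu$-port of every site $p$. Let $G_\nu(y)$ be the sum of the type-$\nu$ interaction costs, each evaluated at $\sqrt{\Delta_\nu}$ times the values of $y$ on its two ports. With $f$ the sum of the node costs,

$$F(x)=f(x)+G_T(U_Tx)+G_S(U_Sx).$$

Each $U_\nu$ is an isometry. Each $G_\nu$ is nonnegative, convex and $L_\nu$-smooth.

The algorithm runs over a finite set $\Omega$ of *stages*. Either $\Omega$ is a downward closed subset of $\mathbb N^2$, with steps $e_T=(1,0)$ and $e_S=(0,1)$, or it is an initial segment of $\mathbb N$, with steps $e_T=r$ and $e_S=1$. Its boundary is

$$\partial\Omega=\{(z,\nu):z\in\Omega,\ z+e_\nu\notin\Omega\}.$$

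**Definition 3.1.** *A schedule consists of $\Omega$, parameters $\alpha_\nu(z)>1>\beta_\nu(z)>0$ and weights $\lambda_\nu(z)>0$ such that, for all $z\in\Omega$:*

- **(S1)** $\sum_\nu\frac{L_\nu}{4}\big(\alpha_\nu(z)+\beta_\nu(z)-2\big)=1$;
- **(S2)** $\alpha_\nu(z+e_\nu)=1/\beta_\nu(z)$ *and* $\lambda_\nu(z+e_\nu)=\beta_\nu(z)^2\lambda_\nu(z)$ *whenever* $z+e_\nu\in\Omega$;
- **(S3)** $\omega(z):=\lambda_\nu(z)\big(\alpha_\nu(z)-\beta_\nu(z)\big)/L_\nu$ *is the same for both values of $\nu$.*

The weights are used only in the analysis. A *wave* $w_\nu(z)$ assigns a vector in $\mathbb R^n$ to each $\nu$-port.

**Algorithm 1 (PWR).** Let $\theta=\arg\min f$. For $(z,\nu)\in\partial\Omega$, set $w_\nu(z)=(\beta_\nu(z)-1)U_\nu\theta$. Process the stages $z$ in decreasing order of coordinate sum, with $\alpha_\nu$ and $\beta_\nu$ evaluated at $z$.

1. *Node step.* Compute
$$
x(z)=\arg\min_x\ f(x)+\sum_\nu\frac{L_\nu}2\Big(\langle w_\nu(z),U_\nu x\rangle+\frac{1-\beta_\nu}{2}\|x\|^2\Big),
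$$
and put $o_\nu(z)=w_\nu(z)+(\alpha_\nu-\beta_\nu)U_\nu x(z)$.

2. *Edge steps.* For each $\nu$ with $z-e_\nu\in\Omega$, compute
$$
y=\arg\min_y\ \frac{2}{L_\nu}G_\nu(y)+\frac{\alpha_\nu-1}{2}\|y\|^2-\langle o_\nu(z),y\rangle,
$$
and put $w_\nu(z-e_\nu)=o_\nu(z)-(\alpha_\nu-\alpha_\nu^{-1})y$.

The node step separates over sites, and the edge step separates over interaction costs and unused ports. Hence data cross at most one interaction of type $\nu$ when the stage drops by $e_\nu$.

**The relay schedule.** Let $a$ solve (2), and put $a_T=a$ and $a_S=a/r$. Take $\Omega=\{0,\dots,rk-1\}$ and

$$
\alpha_\nu=e^{a_\nu},\qquad\beta_\nu=e^{-a_\nu},\qquad\lambda_\nu(m)=\frac{L_\nu\,e^{-2am/r}}{\sinh a_\nu}.
$$

Condition (S1) is equation (2), and (S2) and (S3) are immediate. *Relay PWR* plays $\frac1r\sum_{m=0}^{r-1}x(m)$.

**The ball schedule.** Condition (S1) divides the strong convexity between time and space. A fixed division gives decay at one linear rate $a_T\tau+a_Sd$. To reach the maximum in (1) in every direction, the division must change from stage to stage while (S2) and (S3) continue to hold. The following function makes this possible.

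Consider the continuous-time walk on $\mathbb Z^2$ that starts at $0$, makes each of the unit jumps $\pm e_\nu$ at rate $L_\nu/4$, and is killed at rate $1$. Let $\varphi(z)$ be the probability that it is killed at $z$.

**Lemma 3.2.** *The function $\varphi$ is positive and strictly decreasing in each coordinate on $\mathbb N^2$. There is a function $K$ such that, for $z\neq0$,*

$$
\sum_\nu\frac{L_\nu}{4}\big(\varphi(z-e_\nu)+\varphi(z+e_\nu)-2\varphi(z)\big)=\varphi(z), \tag{3}
$$

$$
L_\nu\big(\varphi(z-e_\nu)-\varphi(z+e_\nu)\big)=z_\nu K(z)\qquad(\nu=T,S). \tag{4}
$$

*Moreover, for all $z$,*

$$
\varphi(z)\asymp(1+\|z\|)^{-1/2}e^{-D(z)}. \tag{5}
$$

For $R>0$, take $\Omega=\{z\in\mathbb N^2:D(z)<R\}$. With $\zeta=z+(1,1)$, set

$$
\alpha_\nu(z)=\frac{\varphi(\zeta-e_\nu)}{\varphi(\zeta)},\qquad
\beta_\nu(z)=\frac{\varphi(\zeta+e_\nu)}{\varphi(\zeta)},\qquad
\lambda_\nu(z)=L_\nu^2\,\frac{\zeta_T\zeta_S}{\zeta_\nu}\,\varphi(\zeta)^2 .
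$$

Condition (S1) is (3). Condition (S2) holds because $\zeta_T\zeta_S/\zeta_\nu$ does not depend on $\zeta_\nu$. Condition (S3) follows from (4), with $\omega(z)=\zeta_T\zeta_S\varphi(\zeta)K(\zeta)$. *Ball PWR with radius $R$* plays $x(0)$.

### 3.2 Perturbation Analysis

We compare the waves with those that would reproduce the offline optimum. Let

$$
g_\nu^*=\nabla G_\nu(U_\nu x^*),\qquad
w_\nu^*(z)=\frac2{L_\nu}g_\nu^*+(\beta_\nu(z)-1)U_\nu x^*,\qquad
\hat w_\nu(z)=w_\nu(z)-w_\nu^*(z).
$$

Between stages, call $w_\nu(z)$ *pending* if it has been assigned but stage $z$ has not yet been processed. The *energy* is the sum of $\lambda_\nu(z)\|\hat w_\nu(z)\|^2$ over the pending waves.

**Theorem 3.3.** *Under Assumption 2.1, every schedule has the following properties.*

1. *The energy never increases.*
2. *For $(z,\nu)\in\partial\Omega$, we have $\|\hat w_\nu(z)\|^2\lesssim OPT$.*
3. *For $z\in\Omega$, we have $F(x(z))-OPT\lesssim\|\hat w_T(z)\|^2+\|\hat w_S(z)\|^2$.*

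These norms range over all sites at once. We never sum separate bounds over the boundary of an agent's neighborhood, so the growth of the graph plays no role.

### 3.3 From Perturbations to Competitive Bounds

**Theorem 3.4.** *Let $\varrho$ be any profile and let $R=R(\varrho)$. Ball PWR with radius $R$ is a $\varrho$-algorithm, and its competitive ratio is at most*

$$1+O\big((1+R)e^{-2R}\big).$$

Now suppose predictions are inexact. For each $z=(i,j)\in\mathbb N^2$, every local cost $g$ has a *version* $g^z$. This version is available at all sites that lie within $i$ time steps and $j$ hops of each site of $g$. We assume that the versions satisfy Assumption 2.1, that $g^z=g+h_g^z$ with $h_g^z$ finite and differentiable, and that version $(0,0)$ of each node cost is exact. Define

$$\epsilon(z)^2=\sum_g\frac{\|\nabla h_g^z(x^*)\|^2}{\ell_g},$$

where $\ell_g$ is $1$, $\ell_T$ or $\ell_S$ for a node, temporal or spatial cost. Stage $z$ of PWR now uses version $z$, including for the minimizer $\theta$ in its boundary waves.

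**Theorem 3.5.** *With inexact predictions, the output $x$ of ball PWR with radius $R$ satisfies*

$$
\sqrt{F(x)-OPT}\ \lesssim\ \sqrt{1+R}\;e^{-R}\sqrt{OPT}+\sum_{z\in\Omega\setminus\{0\}}e^{-D(z)}\epsilon(z).
$$

The algorithm does not need to know the errors.

For relaying with exact predictions, the polynomial factor disappears.

**Theorem 3.6.** *For all $k,r\ge1$, relay PWR is a $\varrho_{k,r}$-algorithm with competitive ratio $1+O(e^{-2ak})$, where $a$ solves (2). Each agent performs $rk$ node steps per time step, and sends at most $k$ vectors in $\mathbb R^n$ to each neighbor per round.*

### 3.4 A Lower Bound

Call an algorithm *$\rho$-competitive in the long run* if its expected cost is at most $\rho\cdot OPT+B$. Here $B$ may depend only on the graph, on $x_0$, and on the costs in a fixed number of initial time steps.

**Theorem 3.7.** *Let $\Delta$ be even. Every $\varrho$-algorithm has competitive ratio at least*

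$$1+\Omega\big(e^{-2R}/(1+R)\big),\qquad R=R(\varrho).$$

*Every $\varrho_{k,r}$-algorithm has competitive ratio at least $1+\Omega(e^{-2ak})$. Both bounds also hold in the long run, and already for scalar quadratic costs on grids.*

The proof also shows that the exponent of the discount $e^{-D(z)}$ in Theorem 3.5 cannot be improved. Combining Theorems 3.4 and 3.7 identifies the information that matters.

**Corollary 3.8.** *Let $\Delta$ be even, let $\varepsilon$ be small, and put $\Lambda=\ln(1/\varepsilon)$. There is $C=O(1)$ such that $CR^*(\varrho)\le1+\varepsilon$ holds if $R(\varrho)\ge\frac12(\Lambda+\ln\Lambda)+C$, and only if $R(\varrho)\ge\frac12(\Lambda-\ln\Lambda)-C$.*

In the model of Lin et al. (2022) there is no lead-in, and agents send no explicit messages. They do observe the previous actions within $r$ hops, and this suffices for relaying.

**Corollary 3.9.** *Let $\Delta$ be even. Under the assumptions and information model of Lin et al. (2022), with agents that remember their observations, the optimal long-run competitive ratio is $1+\Theta(e^{-2ak})$ for all $k,r\ge1$. In particular, it tends to $1$ as $k\to\infty$ with $r=1$.*

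The proof hides messages in small changes of the actions, a device known from decentralized control (Witsenhausen, 1968; Bismut, 1973). It shows what the model permits. In practice one would send the messages of Theorem 3.6 directly.

The spatial lower bound of Lin et al. uses $H=1$, when nothing has yet been relayed, so it does not constrain the long-run ratio. The decay factors in their Theorem 3.6 also need two adjustments before comparison with our box profile. The interaction costs in their instances have twice the nominal joint smoothness. Their first expression for $\lambda_S$ bounds the decay of a matrix entry that enters the cost squared.

Finally, simply optimizing over the visible region cannot give Theorem 3.4.

**Proposition 3.10.** *Let $\Delta=3$, $n=2$ and $\ell_S/\mu=60$. For every $k\ge2$ and every even $r\ge2$, the competitive ratio of LPC is at least $1+\frac12(4/3)^r$.*

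## 4 Concluding Remarks

One norm on time and space determines the value of information in networked online convex optimization. It gives the optimal exponent for every profile, the discount on prediction errors, and the rate at which predictions can replace communication. At the level of exponents, no graph of degree at most $\Delta$ is harder than the grid of that degree.

Two gaps remain. For general profiles, our bounds on $CR^*-1$ differ by a factor $O((1+R)^2)$. For odd $\Delta\ge3$, the upper bounds hold as stated, but the lower bounds are proved only with $\Delta-1$ in place of $\Delta$.

## Appendix A. Perturbation Bounds

### A.1 Proof of Lemma 3.2

The two coordinates of the unkilled walk are independent. Its law at time $t$ is

$$P_t(z)=\prod_\nu e^{-L_\nu t/2}I_{z_\nu}(L_\nu t/2),$$

where $I_j$ is the modified Bessel function, and $\varphi(z)=\int_0^\infty e^{-t}P_t(z)\,dt$. We use two standard facts, valid for $s>0$ (DLMF):

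$$I_j(s)>I_{j+1}(s)>0\quad(j\ge0),\qquad I_{j-1}(s)-I_{j+1}(s)=\frac{2j}{s}I_j(s).$$

The first gives positivity and monotonicity. The second gives (4), with $K(z)=4\int_0^\infty e^{-t}P_t(z)\,dt/t$. This integral is finite for $z\ne0$, since $P_t(z)=O(t)$ near $0$.

Let $q=1/(1+L/2)$ be the probability of being killed before the next jump, and put $p_0(\pm e_\nu)=qL_\nu/4$. Then $\varphi=q\sum_{j\ge0}p_0^{*j}$. Hence $\varphi=p_0*\varphi$ away from $0$, which is (3).

For (5) we use the following form of the Green's function asymptotics of Ney and Spitzer (1966, Theorem 2.2; see also Woess, 2000, §25). *If $p$ is an irreducible, finitely supported step distribution on $\mathbb Z^2$ with nonzero mean, then $\sum_jp^{*j}(z)$ lies between two positive constant multiples of*

$$
(1+\|z\|)^{-1/2}\exp\Big(-\max\Big\{\xi\cdot z:\ \sum_{y}p(y)e^{\xi\cdot y}\le1\Big\}\Big).
$$

Observe that $\sum_yp_0(y)e^{\xi\cdot y}\le1$ exactly when $\xi\in\mathcal A$, with equality on the boundary of $\mathcal A$. Take $\xi^0=(\bar a_T,0)$. Then $p(y)=p_0(y)e^{\xi^0\cdot y}$ is a step distribution of the required kind, and its maximum above equals $D(z)-\xi^0\cdot z$. Since $p_0^{*j}(z)=e^{-\xi^0\cdot z}p^{*j}(z)$, we obtain (5). ∎

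### A.2 Proof of Theorem 3.3

Fix a stage $z$ and omit it from the notation. Put

$$\sigma_\nu=\alpha_\nu-\beta_\nu,\qquad A=\sum_\nu L_\nu\sigma_\nu,\qquad\hat x=x(z)-x^*.$$

Also put $o_\nu^*=w_\nu^*+\sigma_\nu U_\nu x^*$, so that $\hat o_\nu:=o_\nu-o_\nu^*=\hat w_\nu+\sigma_\nu U_\nu\hat x$. By (S1),

$$
\frac A4=1+\sum_\nu\frac{L_\nu}2(1-\beta_\nu)\ \ge\ 1. \tag{6}
$$

**Step 1. The node step.** Let $g_\nu=\frac{L_\nu}2\big(w_\nu+(1-\beta_\nu)U_\nu x(z)\big)$. The optimality conditions for $x(z)$ and $x^*$ are

$$-\sum_\nu U_\nu^\top g_\nu\in\partial f(x(z)),\qquad-\sum_\nu U_\nu^\top g_\nu^*\in\partial f(x^*).$$

By the definition of $w_\nu^*$,

$$
g_\nu-g_\nu^*=\frac{L_\nu}2\big(\hat w_\nu+(1-\beta_\nu)U_\nu\hat x\big). \tag{7}
$$

Strong convexity gives $\|\hat x\|^2\le-\sum_\nu\langle g_\nu-g_\nu^*,U_\nu\hat x\rangle$. Substituting (7) and using (6),

$$
A\|\hat x\|^2+2\sum_\nu L_\nu\langle\hat w_\nu,U_\nu\hat x\rangle\le0. \tag{8}
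$$

By (S3), $\lambda_\nu\sigma_\nu=\omega L_\nu$. Therefore

$$
\sum_\nu\lambda_\nu\big(\|\hat o_\nu\|^2-\|\hat w_\nu\|^2\big)=\omega\Big(A\|\hat x\|^2+2\sum_\nu L_\nu\langle\hat w_\nu,U_\nu\hat x\rangle\Big)\le0. \tag{9}
$$

**Step 2. The edge step.** The map $Q(y)=\frac2{L_\nu}\nabla G_\nu(y)-y$ is nonexpansive, because $G_\nu$ is convex and $L_\nu$-smooth. Let $\gamma=\beta_\nu(z-e_\nu)=1/\alpha_\nu(z)$. The minimizer $y$ in the edge step satisfies

$$o_\nu(z)=Q(y)+y/\gamma,\qquad w_\nu(z-e_\nu)=Q(y)+\gamma y.$$

The starred waves satisfy the same equations with $y^*=U_\nu x^*$. Put $\hat y=y-y^*$ and $\eta=Q(y)-Q(y^*)$. Then

$$
\|\eta+\gamma\hat y\|^2-\|\gamma\eta+\hat y\|^2=(1-\gamma^2)\big(\|\eta\|^2-\|\hat y\|^2\big)\le0.
$$

That is, $\|\hat w_\nu(z-e_\nu)\|\le\gamma\|\hat o_\nu(z)\|$. By (S2),

$$
\lambda_\nu(z-e_\nu)\|\hat w_\nu(z-e_\nu)\|^2\le\lambda_\nu(z)\|\hat o_\nu(z)\|^2. \tag{10}
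$$

Stage $z$ replaces the pending waves $w_T(z)$ and $w_S(z)$ by the waves $w_\nu(z-e_\nu)$ with $z-e_\nu\in\Omega$. Thus (9) and (10) prove part 1.

**Step 3. Boundary waves.** Since $G_\nu$ is nonnegative and $L_\nu$-smooth,

$$\|g_\nu^*\|^2\le2L_\nu G_\nu(U_\nu x^*)\le2L_\nu\,OPT.$$

Since $0\in\partial f(\theta)$, strong convexity gives $\|\theta-x^*\|\le\|g_T^*\|+\|g_S^*\|$. On the boundary,

$$\hat w_\nu=(\beta_\nu-1)U_\nu(\theta-x^*)-\frac2{L_\nu}g_\nu^*.$$

Part 2 follows.

**Step 4. The cost.** Convexity of $f$ and smoothness of $G_\nu$ give

$$f(x(z))-f(x^*)\le-\sum_\nu\langle g_\nu,U_\nu\hat x\rangle,$$

$$G_\nu(U_\nu x(z))-G_\nu(U_\nu x^*)\le\langle g_\nu^*,U_\nu\hat x\rangle+\frac{L_\nu}2\|\hat x\|^2.$$

Add these inequalities and use (7). With $W=\sum_\nu L_\nu\|\hat w_\nu\|$,

$$
F(x(z))-OPT\le\sum_\nu\frac{L_\nu}2\big(\beta_\nu\|\hat x\|^2-\langle\hat w_\nu,U_\nu\hat x\rangle\big)\le\frac L2\|\hat x\|^2+\frac W2\|\hat x\|.
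$$

By (6) and (8), $\|\hat x\|\le W/2$. Hence $F(x(z))-OPT\le(L+2)W^2/8$, which proves part 3. ∎

## Appendix B. Competitive Bounds

### B.1 Proof of Theorem 3.4

*Information.* Trace the computation of $x(0)$ at a site $p$ backwards. Each cost that it uses lies on a walk from $p$ with $i$ temporal and $j$ spatial steps, for some $(i,j)\in\Omega$. A site on that walk has time offset $|\tau|\le i$ and distance $d\le j$. Thus $D(\tau,d)\le D(i,j)<R$, and the site is visible.

*Cost.* By (5),

$$
\lambda_\nu(z)\lesssim e^{-2D(z+(1,1))},\qquad\lambda_\nu(0)\asymp1. \tag{11}
$$

If $(z,\nu)\in\partial\Omega$, then $D(z+(1,1))\ge D(z+e_\nu)\ge R$. Each nonempty row and column of $\Omega$ contributes one boundary pair, so $|\partial\Omega|\lesssim1+R$.

By part 2 of Theorem 3.3, the initial energy is $O((1+R)e^{-2R})\,OPT$. By part 1 and (11), the same bound holds for $\|\hat w_T(0)\|^2+\|\hat w_S(0)\|^2$. Part 3 completes the proof. ∎

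### B.2 Proof of Theorem 3.5

By the tracing argument above, every version used for an action is available at that action's site. We keep the reference waves of the true instance and follow the square root of the energy.

Let $f^z$ be the sum of the version-$z$ node costs. It has a subgradient at $x^*$ within distance $\epsilon(z)$ of $-\sum_\nu U_\nu^\top g_\nu^*$.

*Boundary waves.* The bound on $\|\theta-x^*\|$ in Step 3 grows by at most $\epsilon(z)$ for $z\ne0$, and is unchanged for $z=0$. By (11), the square root of the initial energy is within the claimed bound.

*Node steps.* The right side of (8) becomes $4\epsilon(z)\|\hat x\|$. Write $\|w\|_z^2=\sum_\nu\lambda_\nu(z)\|w_\nu\|^2$. By (S3) and (6),

$$\|\hat o-\hat w\|_z^2=\omega A\|\hat x\|^2\ge4\omega\|\hat x\|^2.$$

The identity in (9) now gives

$$
\|\hat o\|_z^2-\|\hat w\|_z^2\le4\omega\,\epsilon(z)\|\hat x\|\le2\sqrt\omega\,\epsilon(z)\big(\|\hat o\|_z+\|\hat w\|_z\big).
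$$

Hence $\|\hat o\|_z\le\|\hat w\|_z+2\sqrt\omega\,\epsilon(z)$. Condition (S1) implies $\alpha_\nu\lesssim1$, so (11) gives $\omega(z)\lesssim e^{-2D(z)}$.

*Edge steps.* Let $Q^z$ be the version-$z$ analogue of $Q$, and put $\chi=Q^z(y^*)-Q(y^*)$. The definition of $\epsilon(z)$ gives $\|\chi\|\le2\epsilon(z)/\sqrt{L_\nu}$. Step 2, applied to $Q^z$, yields

$$\|\hat w_\nu(z-e_\nu)-\chi\|\le\gamma\|\hat o_\nu(z)-\chi\|.$$

After taking square roots, (10) therefore holds with an additional term $2\lambda_\nu(z-e_\nu)^{1/2}\|\chi\|$. By (11), this term is $O(e^{-D(z)}\epsilon(z))$.

By the triangle inequality, each stage $z\ne0$ raises the square root of the energy by $O(e^{-D(z)}\epsilon(z))$. Stage $0$ uses the true node costs, so Step 4 applies to it unchanged. ∎

### B.3 Proof of Theorem 3.6

*Information.* A walk that contributes to an action has $i$ temporal and $j$ spatial steps with $ri+j<rk$. Every site used therefore satisfies

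$$
d<r(k-|\tau|), \tag{12}
$$

and so is visible.

*Messages.* Number the rounds so that the action at time $t$ follows round $rt$. The costs of time $t$ arrive before round $r(t-k)+1$. Each agent executes the node step of stage $m$ for time $t$ just after round $rt-m$. Among the steps that follow the same round, it takes larger $m$ first.

This step needs the neighbors' waves $o_S(m+1)$ for time $t$. They were computed one round earlier and are sent in round $rt-m$. It also needs the agent's own waves $o_T(m+r)$ for times $t-1$, $t$ and $t+1$, which have already been computed. The agent performs the edge steps for its incident interactions itself. At most $k$ pairs $(t,m)$ belong to any one round, which gives the stated counts.

*Cost.* The solution $a$ of (2) increases with $r$ and is at most $\bar a_T$. Hence $a\asymp1$ and $\sinh(a/r)\asymp1/r$. It follows that

$$\lambda_T(m)\asymp e^{-2am/r},\qquad\lambda_S(m)\asymp r\,e^{-2am/r}.$$

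The boundary consists of the $r$ temporal waves with $m\ge r(k-1)$ and the single spatial wave with $m=rk-1$. The initial energy $E$ thus satisfies $E\lesssim r\,e^{-2ak}\,OPT$.

Just before stage $r-1$, all the waves $w_T(m)$ with $m<r$ are pending. Hence $\sum_{m<r}\|\hat w_T(m)\|^2\lesssim E$. Each $w_S(m)$ with $m<r$ is pending at some moment, so $\|\hat w_S(m)\|^2\lesssim E/r$. By convexity and part 3 of Theorem 3.3,

$$
F\Big(\frac1r\sum_{m<r}x(m)\Big)-OPT\ \lesssim\ \frac Er\ \lesssim\ e^{-2ak}\,OPT.\qquad∎
$$

## Appendix C. Proof of Theorem 3.7

As in Lin et al. (2022), we use quadratic costs with random minimizers.

**Step 1. The instance.** Let $\mathcal G$ be the grid $\{1,\dots,N\}^{\Delta/2}$, and let $|v|$ be the coordinate sum of $v$. Project a site $p=(t,v)$ to $\bar p=(t,|v|)\in\mathbb Z^2$. The coordinate sums of two agents differ by at most their graph distance.

Partition $\mathbb Z^2$ into *cells*, and give the cells independent uniform signs. Let $\theta_p$ be the sign of the cell that contains $\bar p$. Take $x_0=0$ and

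$$
f_p(x)=\tfrac12(x-\theta_p)^2,\qquad c(x,y)=\tfrac{\ell_T}4(x-y)^2,\qquad s(x,y)=\tfrac{\ell_S}4(x-y)^2.
$$

These costs satisfy Assumption 2.1, and $OPT\le F(0)=|\mathcal P|/2$.

Consider the walk on sites that crosses each temporal edge at rate $\ell_T/2$ and each spatial edge at rate $\ell_S/2$. It is killed at rate $1$, and it is absorbed with value $0$ on reaching time $0$. Let $\pi_p(C)$ be the probability that the walk from $p$ is killed at a site projecting into the cell $C$. The optimality equations for $x^*$ are the first-step equations of this walk, so

$$x_p^*=\sum_C\pi_p(C)\,\mathrm{sign}(C).$$

Call $p=(t,v)$ *interior* if $M<t\le H-M$ and all coordinates of $v$ lie in $(M,N-M]$. From an interior site, the projected walk has the same law as the walk of Lemma 3.2 until its $M$-th jump. Therefore

$$\pi_p(C)\ge\varphi(C-\bar p)-(1-q)^M,$$

where $\varphi$ of a set denotes its total mass and $q=1/(1+L/2)$.

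Suppose that every site $p$ has a cell $C_p$ with two properties: $\varphi(C_p-\bar p)\ge\delta$, and no site visible from $p$ projects into $C_p$. Condition on the other signs and on the algorithm's randomness. This fixes the action $x_p$, so $\mathbb E(x_p-x_p^*)^2\ge\pi_p(C_p)^2$. For large $M$, strong convexity gives

$$
\mathbb E[F(x)-OPT]\ \ge\ \tfrac12\,\#\{\text{interior sites}\}\,\big(\delta-(1-q)^M\big)^2. \tag{13}
$$

Divide by $|\mathcal P|/2$, and let $H\to\infty$, then $N\to\infty$, then $M\to\infty$. The competitive ratio is at least $1+\delta^2$. For fixed $N$, an additive term $B$ takes only finitely many values on these instances, so it vanishes in the first limit. The bound therefore holds in the long run as well.

**Step 2. General profiles.** Let the cells be single points, and let $z=(\tau,d)$ attain the depth $R$. Every site that projects to $\bar p+z$ has time offset $\tau$ from $p$ and distance at least $d>\varrho(\tau)$. It is therefore invisible. We may take $\delta=\varphi(z)$, and (5) gives $\delta^2\asymp e^{-2R}/(1+R)$.

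**Step 3. The relay profile.** Let $\psi(t,i)=rt+i$, and use the cells $\{rj\le\psi<r(j+1)\}$ for $j\in\mathbb Z$. Every site visible from $p$ has $\psi\le\psi(\bar p)+rk$. Let $C_p$ be the first cell lying entirely above this level. On $C_p$ we have $\psi\le\psi(\bar p)+r(k+2)$.

Let $Z_s$ be the unkilled walk on $\mathbb Z^2$ started at $0$, and let $\sigma$ be its hitting time of $C_p-\bar p$. The process $\psi(Z_s)$ is a symmetric walk with jumps of size at most $r$. It cannot jump over a cell, so $\sigma<\infty$ almost surely.

By (2), the process $\exp(\frac ar\psi(Z_s)-s)$ is a martingale, and it is bounded up to time $\sigma$. Optional stopping gives

$$\mathbb E e^{-\sigma}\ge e^{-a(k+2)}.$$

The left side is the probability that the killed walk reaches the cell. Once there, it is killed before its next jump with probability $q$. We may therefore take $\delta=q\,e^{-a(k+2)}\asymp e^{-ak}$. ∎

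**Sharpness of Theorem 3.5.** Fix $z^0\in\mathbb N^2\setminus\{0\}$ and use single-point cells. Let every version $z\ge z^0$ (coordinatewise) report $\theta=0$, and let the other versions be exact. The inexact versions have $\epsilon(z)^2=|\mathcal P|$. No version available at $p$ reveals the sign at $\bar p+z^0$. By (13) and (5), on large instances every algorithm has

$$\mathbb E[F(x)-OPT]\ \gtrsim\ \frac{e^{-2D(z^0)}}{1+D(z^0)}\,\epsilon(z^0)^2.$$

## Appendix D. Proof of Corollary 3.9

In the model of Lin et al., agent $v$ at time $t$ observes the costs of times $t,\dots,t+k-1$ inside its $r$-hop neighborhood, together with the actions taken there at time $t-1$. Node costs are continuous, and feasible sets are closed and convex with nonempty interior.

**Lower bound.** On the instances of Appendix C, only the node costs are unknown. By induction on $t$, the action $x_t^v$ depends only on node costs that are visible under $\varrho_{k,r}$. Indeed, directly observed node costs are visible. A site visible from $(t-1,u)$ with $d_{\mathcal G}(u,v)\le r$ is also visible from $(t,v)$. Theorem 3.7 now applies.

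**Upper bound.** First suppose that each action is accompanied by a list of all the costs its agent knows. Consider the costs of a time $t'\ge k$ at or incident to an agent $u$. Every agent within $r-1$ hops of $u$ observes them at time $t'-k+1\ge1$. They then spread $r$ hops per step. Hence, at time $t$, they are known to every agent at distance less than $r(k-t'+t)$ from $u$.

By (12), the agents can run relay PWR on the instance formed by times $k,\dots,H$, with the costs $c_k^v$ deleted. The optimum of that instance is at most $OPT$. Before time $k$, the agents play the minimizers of their node costs.

The remaining costs are those of times before $k$ and the terms $c_k^v$. Their values depend only on the first $2k-1$ steps of the instance. The long-run ratio is thus $1+O(e^{-2ak})$.

It remains to transmit the lists. The possible lists have at most the cardinality of the continuum, so we may assign them distinct cosets of $\mathbb Q^n$ in $\mathbb R^n$. Each coset contains feasible points arbitrarily close to any feasible point.

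At time $t$, each agent plays a feasible point in the coset of its list. It chooses this point within $2^{-t}$ of the intended action, and with node cost at most $2^{-t}$ higher. Observers recover the list from the coset.

Let $\delta$ be the vector of all these changes, so that $\|\delta\|^2\le|\mathcal V|$. The node costs rise by at most $|\mathcal V|$ in total. The total interaction cost $G$ is nonnegative and $L$-smooth, so for every $\eta>0$,

$$G(x+\delta)\le(1+\eta)G(x)+\tfrac L2(1+1/\eta)\|\delta\|^2.$$

Taking $\eta=e^{-2ak}$ completes the proof. ∎

## Appendix E. Proof of Proposition 3.10

Take $H=1$ and no temporal costs. LPC at agent $v$ then fixes the actions at distance $r$ to their node minimizers, minimizes over the actions at smaller distance, and plays its own coordinate.

Choose a cubic bipartite graph of girth greater than $2r$, with sides $\mathcal V_0$ and $\mathcal V_1$. The bipartite double cover of a graph of Erdős and Sachs (1963) will do. At each $u\in\mathcal V_1$, label the three edges by unit vectors $\mathbf d_e\in\mathbb R^2$ that sum to zero. Then $\sum_e\mathbf d_e\mathbf d_e^\top=\frac32I$.

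Let $\mathbf i=(1,0)$ and $\ell=60$. For $v\in\mathcal V_0$, $u\in\mathcal V_1$ and $e=(v,u)$, set

$$
f^v(x)=\tfrac12\|x-\mathbf i\|^2,\qquad f^u(x)=\tfrac12\|x\|^2,\qquad
s^e=\tfrac\ell6\big(\langle\mathbf i,x^v\rangle-\sqrt2\langle\mathbf d_e,x^u\rangle\big)^2.
$$

The edge costs are $\ell$-smooth. The optimum is $\mathbf i/(1+\ell)$ on $\mathcal V_0$ and $0$ on $\mathcal V_1$, and $OPT\le F(0)=|\mathcal V_0|/2$.

Put $m=1+1/\ell$, and fix a center in $\mathcal V_0$. Its ball of radius $r$ is a tree. The difference between its local solution and $x^*$ is the unique solution of the homogeneous optimality equations with value $\mathbf i/m$ at depth $r$.

We look for this solution with value $h_j\mathbf i$ at depth $2j$. At a vertex of depth $2j+1$ with parent edge $e$, the optimality equation gives the value $\frac{\sqrt2}{3m}(h_j-h_{j+1})\mathbf d_e$. The equations at even depths then become

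$$
3m^2h_0=2(h_0-h_1),\qquad 9m^2h_j=5h_j-4h_{j+1}-h_{j-1}\quad(1\le j<r/2).
$$

They are solved by $h_j=(-\frac12)^jb_jh_0$, where

$$
b_0=1,\qquad b_1=3m^2-2,\qquad b_{j+1}=\frac{9m^2-5}{2}\,b_j-b_{j-1}.
$$

For $m=61/60$, we have $1\le b_1\le\frac32$ and $2\le\frac{9m^2-5}2\le\frac{13}6$. Induction gives $1\le b_{j+1}/b_j\le\frac32$ for all $j$. The boundary condition $h_{r/2}=1/m$ therefore forces

$$h_0^2\ge m^{-2}(4/3)^r.$$

Every agent in $\mathcal V_0$ makes this error. By strong convexity, the cost of LPC exceeds $OPT$ by at least $|\mathcal V_0|h_0^2/2\ge h_0^2\,OPT$. Since $OPT>0$ and $m^{-2}\ge\frac12$, the proposition follows. ∎
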